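# The exact local rate of the explicit exchange algorithm for linear semi-infinite programs with second-order cone constraints and one interior active index

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the speed of the explicit exchange algorithm of Hayashi and Wu when it adds a most violated index. The data are $C^3$ and the index set is one-dimensional. The solution is assumed to be nondegenerate, to satisfy a second-order condition, and to have exactly one interior active index. We prove that the rescaled iteration is asymptotically a truncated tent map, whose only parameter is a curvature ratio $\kappa$. Every run converging to the solution has linear rate at most $1/2$. For $\kappa$ outside an explicit null set, and for almost every start near the solution, the run either stops at the solution or has an eventually periodic number of positive multipliers. In the latter case we give the period and the exact rate in closed form. As $\kappa$ grows, the period doubles infinitely often before a threshold given by the Thue–Morse product, and the convergence is superlinear for infinitely many values of $\kappa$.

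## 1 Introduction

A linear semi-infinite programming problem with second-order cone constraints (LSSIP) has the form

$$
\begin{aligned}
&\text{Minimize}\quad c^\top x\\
&\text{subject to}\quad x\in\mathcal K,\quad y(x,t):=a(t)^\top x-b(t)\ge 0\ \ (\forall t\in T).
\end{aligned}\tag{1.1}
$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\Re^n$, where $\mathcal K^{l}=\{(v_1,\tilde v)\in\Re\times\Re^{l-1}\mid v_1\ge\|\tilde v\|\}$ is the second-order cone (SOC). In this paper, $T\subset\Re$ is a finite union of disjoint compact intervals, some of which may be points, and $a$ and $b$ are of class $C^3$.

Such problems are commonly solved through finite relaxations, to which one violated constraint is added at a time. The methods of Kelley [7] and of Blankenship and Falk [2] retain every constraint. The explicit algorithm of Lai and Wu [8] retains only active ones. Hayashi and Wu [5] extended it to (1.1) with a single SOC. They proved finite termination for each tolerance $\gamma>0$ under assumptions on the iterates, including a uniform lower bound on the positive multipliers. Further termination results appear in [6, 9, 14].

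Less is known about speed. Oustry and Cerulli [10] proved an $O(1/k)$ bound for strongly convex objectives. Flinth, de Gournay and Weiss [4] and Pieper and Walter [11] proved eventual linear convergence of related methods for nondegenerate problems over measures. These results are upper bounds and do not identify the rate. Seidel and Küfer [13, Example 2.1] exhibited a linear problem on which the method of [2] is exactly bisection, and they modified the method to make it quadratically convergent.

Bisection divides the constraint violation by four in each iteration. Yet one test problem in [5], whose only active index is interior to $T$, was solved to $\gamma=10^{-6}$ in two to four iterations. This suggests the question that we address: *how exactly does the curvature of the cone change the rate of the algorithm?*

We answer it for the most-violated-index rule, at a nondegenerate solution with one interior active index (Assumption A). We define a ratio $\kappa\ge0$ from the curvatures of the cone and of the semi-infinite constraint. Let $\langle v\rangle$ denote the distance from $v$ to the nearest integer, and put

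$$
\eta:=\frac1{2+2\kappa},\qquad
p:=\min\{j\ge1\mid\langle2^j\eta\rangle<\eta\},\qquad
\rho:=\frac12\left(\frac{\langle2^p\eta\rangle}{\eta}\right)^{1/p}.\tag{1.2}
$$

The integer $p$ exists for almost every $\kappa$. When it does, we prove that an infinite run converging to the solution behaves in one of two ways. Either it eventually performs asymptotic bisection, or it enters a cycle of length $p$ and has rate exactly $\rho<1/2$. Among starts near the solution, the first behavior occurs only on a null set.

The rate is far from monotone in $\kappa$. It equals $\kappa$ for $\kappa<1/2$, vanishes at $\kappa=1$, approaches $1/2$ near $\kappa=3/2$, and vanishes again at $\kappa=5/3$. The results hold whether or not constraints with zero multipliers are deleted, so they also apply to the method of [2]. To our knowledge, neither the formula nor the periodicity has been found before for either method.

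Three ingredients come from earlier work. We use the spectral coordinates of [5]. Rescaling a search algorithm into a dynamical system is the theme of Pronzato, Wynn and Zhigljavsky [12]. The exceptional parameter set is known from the kneading theory of unimodal maps [1, 3].

The restriction to one interior active index is essential to our proof. Active endpoints and additional finite constraints are allowed. If $T$ is an interval and the data are cubic polynomials, as in the random problems of [5], a constraint function that does not vanish identically cannot have a second interior active index.

Section 2 states the assumptions and collects facts about the doubling map. Section 3 contains the algorithm and the main theorems. Section 4 gives examples, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Subproblems and complementarity conditions

For a finite set $E\subset T$, let $\mathrm{LSOCP}(E)$ be problem (1.1) with $T$ replaced by $E$. We call $(x,\nu,z)$ a *KKT triple* of $\mathrm{LSOCP}(E)$ if

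$$
\begin{gathered}
c=\sum_{t\in E}\nu(t)a(t)+z,\qquad x,z\in\mathcal K,\qquad x^\top z=0,\\
\nu(t)\ge0,\quad y(x,t)\ge0,\quad \nu(t)y(x,t)=0\qquad(t\in E).
\end{gathered}
$$

We extend $\nu$ by zero outside $E$. Every KKT triple satisfies

$$
c^\top x'-c^\top x=\sum_{t\in E}\nu(t)\,y(x',t)+z^\top x'\qquad(\forall x'\in\Re^n).\tag{2.1}
$$

We write $x_i$ for the $i$-th block of $x$, padded with zeros when it is regarded as a vector in $\Re^n$. Let $J=\operatorname{diag}(1,-1,\dots,-1)$. If complementary blocks $x_i$ and $z_i$ are both nonzero, then by [5, Proposition 2.3],

$$
x_i^\top Jx_i=0\quad\text{and}\quad z_i=\theta_iJx_i,\qquad\text{where }\theta_i=\|z_i\|/\|x_i\|.\tag{2.2}
$$

### 2.2 Nondegeneracy and the curvature ratio

Let $x^*,z^*\in\mathcal K$ be strictly complementary, that is, $(x^*)^\top z^*=0$ and $x^*+z^*\in\operatorname{int}\mathcal K$. The blocks then fall into three classes:

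- $i\in U_+$ if $x_i^*$ is interior to its cone and $z_i^*=0$;
- $i\in U_0$ if $x_i^*=0$ and $z_i^*$ is interior to its cone;
- $i\in U_{\rm b}$ if $x_i^*$ and $z_i^*$ are both nonzero.

For $i\in U_{\rm b}$, let $\theta_i^*=\|z_i^*\|/\|x_i^*\|$, and let $P_i$ be the orthogonal projection onto $\{x_i^*,z_i^*\}^\perp$. If $\hat v_1$ and $\hat v_2$ are the coordinates of $v\in\Re^{n_i}$ along $z_i^*/\|z_i^*\|$ and $x_i^*/\|x_i^*\|$, then

$$
v^\top Jv=2\hat v_1\hat v_2-\|P_iv\|^2.\tag{2.3}
$$

The curvature of the cone is expressed by the form

$$
Q(d,h):=\sum_{i\in U_{\rm b}}\theta_i^*(P_id_i)^\top P_ih_i,\qquad Q(d):=Q(d,d).
$$

**Assumption A** *Problem (1.1) has a feasible point $x^*$ with the following properties.*

(a) *The zero set of $y(x^*,\cdot)$ is $\{t^*\}\cup B$. The point $t^*$ is interior to $T$, and $q:=y_{tt}(x^*,t^*)>0$. The possibly empty set $B$ consists of boundary points of $T$, and $y_t(x^*,s)\ne0$ at each $s\in B$ that is not isolated in $T$.*

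(b) *$\mathrm{LSOCP}(\{t^*\}\cup B)$ has a KKT triple $(x^*,\nu^*,z^*)$ with $\nu^*>0$ on $\{t^*\}\cup B$ and $x^*+z^*\in\operatorname{int}\mathcal K$.*

(c) *The matrix $G$ has full column rank, where its columns are $a(t)$ for $t\in\{t^*\}\cup B$, $z_i^*$ for $i\in U_{\rm b}$, and the coordinate vectors of the blocks in $U_0$.*

(d) *$Q$ is positive definite on $D:=\ker G^\top$.*

By (2.1), $x^*$ is optimal. For a single SOC with $x^*\ne0$ and $z^*\ne0$, condition (d) is automatic if the optimal value is nonzero. Indeed, $d\in D$ and $Q(d)=0$ force $d=\lambda x^*$, and then $0=c^\top d=\lambda c^\top x^*$.

Assumption A is in force throughout, and we translate $T$ so that $t^*=0$. The *curvature ratio* is

$$
\kappa:=\frac{\nu^*(0)}{q}\max\left\{\big(a'(0)^\top d\big)^2\ \middle|\ d\in D,\ Q(d)\le1\right\}.\tag{2.4}
$$

Let $d^\circ\in D$ be defined by $Q(d^\circ,h)=\nu^*(0)\,a'(0)^\top h$ for all $h\in D$. By the Cauchy–Schwarz inequality, the maximum in (2.4) is $Q(d^\circ)/\nu^*(0)^2$. Hence

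$$
a'(0)^\top d^\circ=\kappa q.\tag{2.5}
$$

By (a), we can fix a compact interval $W\subset\operatorname{int}T$ around $0$, and disjoint neighborhoods in $T$ of the points of $B$, such that the following statements hold for all $x$ near $x^*$:

- $y_{tt}(x,\cdot)\ge q/2$ on $W$;
- on the neighborhood of $s\in B$, the only minimizer of $y(x,\cdot)$ is $s$;
- $y(x,\cdot)>0$ outside these neighborhoods and $\operatorname{int}W$.

### 2.3 The doubling map

The numbers $p$ and $\rho$ in (1.2) are defined outside the set

$$
\mathcal E:=\{\eta\in(0,1/2]\mid\langle2^j\eta\rangle\ge\eta\ \text{ for all }j\ge1\}.
$$

This set is null, since almost every orbit of doubling modulo 1 is dense. Under $\eta\mapsto1-\eta$, it becomes $\Lambda\setminus\{0,1\}$, where $\Lambda$ is the set of kneading invariants studied in [3]. That set has Hausdorff dimension one [3, Section 4.4]. The following description is essentially known [1, 3], but we include a proof in our notation. For positive integers $j$ and $p$, let

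$$
\Delta(j,p):=\Big(\frac{j}{2^p+1},\frac{j}{2^p-1}\Big)\cap\Big(0,\frac12\Big].
$$

**Proposition 2.1**

(a) *If $\eta\notin\mathcal E$, then $\langle2^i\eta\rangle>\eta$ for $1\le i<p$.*

(b) *The component of $(0,1/2]\setminus\mathcal E$ containing $\eta$ is $\Delta(j,p)$, where $j$ is the integer nearest to $2^p\eta$. On this component, $p$ is constant and $\rho^p=|1-2^{1-p}j(1+\kappa)|$.*

(c) *Let $p_i=2^i$, $j_0=1$ and $j_{i+1}=j_i(2^{p_i}-1)$. The sets $\Delta(j_i,p_i)$ are consecutive components, with $p=p_i$. They accumulate at*

$$
\eta_\infty=\frac12\prod_{l\ge0}\big(1-2^{-2^l}\big)=0.17509\ldots
$$

**Proof.** We have $\langle2v\rangle=\langle2\langle v\rangle\rangle$. If $\langle2^i\eta\rangle=\eta$ for some $1\le i<p$, the sequence $\langle2^l\eta\rangle$ would have period $i$ and would never fall below $\eta$. This proves (a). It follows that the complement of $\mathcal E$ is relatively open and that $p$ is locally constant on it.

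The set $\Delta(j,p)$ is defined by $|2^p\eta-j|<\eta$, so it never meets $\mathcal E$. With $j$ and $p$ as in (b), it contains $\eta$, and hence $p$ is constant on it. At an endpoint $\eta'<1/2$ we have $\langle2^p\eta'\rangle=\eta'$, so local constancy forces $\eta'\in\mathcal E$. The formula for $\rho^p$ follows from (1.2). This proves (b).

Part (c) holds for $i=0$, with $\Delta(1,1)=(1/3,1/2]$. Suppose that it holds for $i$, and let $\eta'=j_i/(2^{p_i}+1)\in\mathcal E$. This is the right endpoint of $\Delta(j_{i+1},p_{i+1})$. It is therefore the right endpoint of the component $\Delta(j,p)$ containing that set, and $p\le p_{i+1}$. Modulo 1, we have $2^p\eta'\equiv\eta'$ and $2^{p_i}\eta'\equiv-\eta'\not\equiv\eta'$. The least period of $\eta'$ under doubling thus divides $2p_i$ but not $p_i$, so it equals $p_{i+1}$. Hence $p=p_{i+1}$ and $j=j_{i+1}$. The limit follows from $j_i=2^{p_i-1}\prod_{l<i}(1-2^{-2^l})$. ∎

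## 3 Convergence rate of the explicit exchange algorithm

We state the algorithm with tolerance zero, since a positive tolerance only truncates the run.

**Algorithm 3.1**

> **Step 0** *Choose a finite set $E^0\subset T$ and a KKT triple $(x^0,\nu_0,z^0)$ of $\mathrm{LSOCP}(E^0)$. Set $k:=0$.*
>
> **Step 1** *Find a global minimizer $w_k$ of $y(x^k,\cdot)$ on $T$, and put $g_k:=-y(x^k,w_k)$. If $g_k\le0$, stop.*
>
> **Step 2** *Find a KKT triple $(x^{k+1},\nu_{k+1},z^{k+1})$ of $\mathrm{LSOCP}(E^k\cup\{w_k\})$.*
>
> **Step 3** *Choose $E^{k+1}$ with $\operatorname{supp}\nu_{k+1}\subseteq E^{k+1}\subseteq E^k\cup\{w_k\}$. Increase $k$ by one and go to Step 1.*

The smallest choice in Step 3 is the deletion rule of [5], and the largest gives the method of [2]. Let $\bar k(\gamma):=\min\{k\mid g_k\le\gamma\}$. In the lemmas below, the constants in $O(\cdot)$ depend only on the problem data.

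**Lemma 3.1** *There is a constant $C\ge1$ with the following properties.*

(a) *If a finite set $E$ contains $B$ and a point $\tau$ sufficiently close to $0$, then $\mathrm{LSOCP}(E)$ has a KKT triple, and all its solutions satisfy $\|x-x^*\|\le C|\tau|$.*

(b) *For any finite $E$, a KKT triple with $\|x-x^*\|\le1$ satisfies $\sum_t\nu(t)+\|z\|\le C$.*

**Proof.** Let $X$ be the set of feasible points of $\mathrm{LSOCP}(B\cup\{\tau\})$ with $c^\top x\le c^\top x^*$. Take $x=x^*+d\in X$ with $\|d\|\le1$, and put $\varepsilon=\tau^2+|\tau|\,\|d\|$. Then

$$
y(x,0)=y(x,\tau)-y(x^*,\tau)+(a(0)-a(\tau))^\top d\ge-O(\varepsilon).
$$

Apply (2.1) to the triple $(x^*,\nu^*,z^*)$ and the point $x$. The left side is nonpositive, and all terms on the right except $\nu^*(0)y(x,0)$ are nonnegative. Hence every term, including each $(z_i^*)^\top x_i$, is $O(\varepsilon)$.

For $i\in U_0$, this gives $x_i=O(\varepsilon)$ because $z_i^*$ is interior. Thus $G^\top d=O(\varepsilon)$. For $i\in U_{\rm b}$, (2.3) and $x_i^\top Jx_i\ge0$ give $\|P_id_i\|^2=\|P_ix_i\|^2=O(\varepsilon)$. The form $\|G^\top d\|^2+Q(d)$ is positive definite on $\Re^n$, so $\|d\|^2=O(\varepsilon)$. Therefore $\|d\|\le C|\tau|$.

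The set $X$ is convex and contains $x^*$. If $C|\tau|<1$, it therefore has no point with $\|d\|>1$. Thus $X$ is compact, $\mathrm{LSOCP}(E)$ has a solution, and all its solutions lie in $X$.

By Assumption A(c), we can choose $h$ such that $a(t)^\top h>0$ on $\{0\}\cup B$, $(z_i^*)^\top h_i>0$ for $i\in U_{\rm b}$, and $h_i$ is interior for $i\in U_0$. For small $\lambda>0$, the point $\bar x=x^*+\lambda h$ lies in $\operatorname{int}\mathcal K$ and satisfies $\min_Ty(\bar x,\cdot)>0$. Slater's condition gives the multipliers in (a), and (2.1) with $x'=\bar x$ gives (b). ∎

We call a KKT triple *$r$-local* if $0<\|x-x^*\|\le r$ and $\operatorname{supp}\nu\subset B\cup[-r,r]$. We write $F:=\operatorname{supp}\nu\setminus B$. The next lemma shows that the multipliers determine the position of $t^*$ among the violated indices.

**Lemma 3.2** *For sufficiently small $r$, every $r$-local triple has the following properties.*

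(a) *$B\subset\operatorname{supp}\nu$, and $x$ is the unique solution of $\mathrm{LSOCP}(\operatorname{supp}\nu)$.*

(b) *The set $\{t\in T\mid y(x,t)<0\}$ is an interval $I=(\alpha,\beta)$ containing $0$, and $\emptyset\ne F\subseteq\{\alpha,\beta\}$. Its length $\ell$ tends to $0$ uniformly as $r\to0$.*

(c) *The function $y(x,\cdot)$ has a unique global minimizer $w$, and*

$$
w=\frac{\alpha+\beta}2+O(\ell^2),\qquad -y(x,w)=\frac{q\ell^2}8+O(\ell^3).\tag{3.1}
$$

(d) *With $\sigma:=\nu(\beta)/(\nu(\alpha)+\nu(\beta))$ and $\bar t:=\alpha+\sigma\ell$, we have*

$$
x-x^*=\bar t\,d^\circ+O(\ell^2),\tag{3.2}
$$

$$
-\alpha/\ell=\eta+(1-2\eta)\sigma+O(\ell).\tag{3.3}
$$

**Proof.** Let $N=\sum_{t\in F}\nu(t)$. By Lemma 3.1(b), $(N,\nu|_B,z)$ is bounded. Any limit $(\bar N,\bar\nu,\bar z)$ as $r\to0$ satisfies

$$
c=\bar Na(0)+\sum_{s\in B}\bar\nu(s)a(s)+\bar z,\qquad \bar z\in\mathcal K,\qquad \bar z^\top x^*=0.
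$$

Thus $\bar z_i=0$ for $i\in U_+$, and $\bar z_i$ is a multiple of $z_i^*$ for $i\in U_{\rm b}$. By Assumption A(c), the limit is $(\nu^*(0),\nu^*|_B,z^*)$. For small $r$, it follows that $F\ne\emptyset$ and $B\subset\operatorname{supp}\nu$. It also follows that $z_i=0$ for $i\in U_+$, that $z_i$ is interior and $x_i=0$ for $i\in U_0$, and that (2.2) holds for $i\in U_{\rm b}$.

Let $x+h$ be any solution of $\mathrm{LSOCP}(\operatorname{supp}\nu)$. By (2.1), $a(t)^\top h=0$ on $\operatorname{supp}\nu$, $h_i=0$ for $i\in U_0$, and $h_i$ is a multiple of $x_i$ for $i\in U_{\rm b}$. Hence $\|G^\top h\|^2+Q(h)=O(r^2)\|h\|^2$, which forces $h=0$. This proves (a).

Since $x\ne x^*$, part (a) gives $c^\top x<c^\top x^*$. As $y(x,\cdot)$ vanishes on $B$, identity (2.1) for $(x^*,\nu^*,z^*)$ shows that $y(x,0)<0$. The properties of $W$ now give (b) and the uniqueness of $w$. In particular, $\alpha$, $\beta$, $w$ and $\bar t$ are $O(\ell)$, and $d:=x-x^*=O(\ell)$ by Lemma 3.1(a).

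Taylor expansion about $w$ gives

$$
0=y(x,w)+\tfrac12y_{tt}(x,w)(t-w)^2+O(\ell^3)\qquad(t=\alpha,\beta).
$$

Subtracting these equations yields $\ell(\alpha+\beta-2w)=O(\ell^3)$. Together with $y_{tt}(x,w)=q+O(\ell)$, this proves (c).

For (d), subtract the stationarity equations of the two triples. By (2.2),

$$
G\zeta+\sum_{i\in U_{\rm b}}\theta_iJd_i+N\bar t\,a'(0)=O(\ell^2),\tag{3.4}
$$

where $\zeta$ collects $N-\nu^*(0)$, $\nu(s)-\nu^*(s)$ for $s\in B$, $\theta_i/\theta_i^*-1$ for $i\in U_{\rm b}$, and $z_i-z_i^*$ for $i\in U_0$. Since $G$ has full column rank, $\zeta=O(\ell)$. We may therefore replace $\theta_i$ by $\theta_i^*$ and $N$ by $\nu^*(0)$ in (3.4).

Next, $G^\top d=O(\ell^2)$. Indeed, $a(0)^\top d=y(x,0)=O(\ell^2)$ by (3.1), while $a(s)^\top d=0$ for $s\in B$ and $d_i=0$ for $i\in U_0$. For $i\in U_{\rm b}$, (2.2) gives $(z_i^*)^\top d_i=-\theta_i^*d_i^\top Jd_i/2$. Consequently $d=d_D+O(\ell^2)$ for some $d_D\in D$.

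Multiplying (3.4) by $h\in D$ and using (2.3), we obtain

$$
Q(d_D,h)=\bar t\,\nu^*(0)\,a'(0)^\top h+O(\ell^2)\|h\|.
$$

This proves (3.2). Finally, by (2.5),

$$
0=y_t(x,w)=qw+a'(0)^\top d+O(\ell^2)=q(w+\kappa\bar t\,)+O(\ell^2).
$$

Hence $\alpha+\ell/2+\kappa(\alpha+\sigma\ell)=O(\ell^2)$, which is (3.3). ∎

Let $u:=\min\{-\alpha,\beta\}/\ell\in(0,1/2]$. By (3.3),

$$
u=\eta+(1-2\eta)\min\{\sigma,1-\sigma\}+O(\ell).\tag{3.5}
$$

Thus $u\ge\eta-O(\ell)$ always holds, and $u=\eta+O(\ell)$ when $|F|=1$. We write $F^k$, $I_k$, $\ell_k$ and $u_k$ for these objects at iteration $k$.

**Lemma 3.3** *Suppose that the triples at iterations $k$ and $k+1$ are $r$-local, with $r$ sufficiently small. Then $w_k\in F^{k+1}$, and $I_{k+1}$ is contained in the component $H_k$ of $I_k\setminus\{w_k\}$ that contains $0$. Moreover, the following statements hold.*

(a) *If $|F^{k+1}|=2$, then $I_{k+1}=H_k$ and*

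$$
\langle2u_k\rangle\ge\eta-O(\ell_k),\qquad u_{k+1}=\langle2u_k\rangle+O(\ell_k),\qquad \ell_{k+1}=\frac{\ell_k}2+O(\ell_k^2).
$$

(b) *If $|F^{k+1}|=1$, then*

$$
\langle2u_k\rangle\le\eta+O(\ell_k),\qquad u_{k+1}=\eta+O(\ell_{k+1}),\qquad \ell_{k+1}=\frac{\langle2u_k\rangle}{2\eta}\ell_k+O(\ell_k^2).
$$

**Proof.** We omit the index $k$ and use primes for iteration $k+1$. If $w\notin F'$, then $(x',\nu',z')$ is a KKT triple of $\mathrm{LSOCP}(E^k)$. Thus $c^\top x'=c^\top x$, and Lemma 3.2(a) gives $x'=x$. This is impossible because $y(x,w)<0$.

Hence $w$ is an endpoint of $I'$, and $w\ne0$. The two signs are symmetric, so assume $w>0$. Then $I'=(\alpha',w)$ with $\alpha'<0$. By (3.1), $-\alpha\le\ell/2+O(\ell^2)$, and therefore

$$
-\alpha=u\ell+O(\ell^2),\qquad w=(1/2-u)\ell+O(\ell^2).\tag{3.6}
$$

We claim that $\alpha'\ge\alpha$. If $\alpha\in F$, then $y(x',\alpha)\ge0$, which proves the claim. If $\alpha\notin F$, then $\sigma=1$, and (3.3) gives $-\alpha/\ell=1-\eta+O(\ell)\ge1/2-O(\ell)$. In this case $w=O(\ell^2)$ by (3.1), and $\ell'\le w/u'=O(\ell^2)$ by (3.5). Since $-\alpha\ge\ell/3$, the claim follows again. Thus $I'\subseteq H_k=(\alpha,w)$.

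Suppose that $|F'|=2$. Then $\alpha'\in E^k$, so $y(x,\alpha')\ge0$, and hence $\alpha'=\alpha$. By (3.6), $\ell'=\ell/2+O(\ell^2)$ and

$$
u'=\min\{2u,1-2u\}+O(\ell)=\langle2u\rangle+O(\ell).
$$

The inequality in (a) follows from (3.5) for $u'$.

Suppose that $|F'|=1$. Then $\sigma'=1$, so $u'=\eta+O(\ell')$ and $w=\eta\ell'+O(\ell'^2)$. By (3.6),

$$
\ell'=\frac{1-2u}{2\eta}\ell+O(\ell^2).
$$

Since $\ell'\le w-\alpha=\ell/2+O(\ell^2)$, we obtain $1-2u\le\eta+O(\ell)$. On the other hand, $2u\ge2\eta-O(\ell)$. For small $r$, we therefore have $\langle2u\rangle=1-2u$, which proves (b). ∎

Up to an error $O(\ell_k)$, the iteration is thus the truncated tent map

$$
u_{k+1}=\max\{\eta,\langle2u_k\rangle\}.
$$

Each step bisects the violated interval. When $t^*$ falls close to the new endpoint, the curvature of the cone shortens the interval further and resets $u$ to $\eta$.

In the following theorems, the constants in $O(\cdot)$ may also depend on the run. An *$r_0$-start* is a set $E^0=B\cup\{\tau_1,\dots,\tau_{m_0}\}$ with $m_0\ge1$ and all $|\tau_j|<r_0$.

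**Theorem 3.1** *Suppose that Assumption A holds.*

(a) *If $r_0$ is sufficiently small, every run from an $r_0$-start is well defined, and it stops at $x^*$ or converges to $x^*$.*

(b) *Every infinite run converging to $x^*$ satisfies*

$$
\|x^k-x^*\|=O(2^{-k}),\qquad g_k=O(4^{-k}),\qquad \bar k(\gamma)\le\log_4(1/\gamma)+O(1)\quad(\gamma\to0).
$$

**Proof.** For consecutive $r$-local triples, Lemma 3.3 gives

$$
I_{k+1}\subset I_k,\qquad \ell_{k+1}\le\tfrac12\ell_k\,(1+O(\ell_k))\le\tfrac34\ell_k,\tag{3.7}
$$

provided that $r$ is small. Fix such an $r$.

(a) By Lemmas 3.1(a) and 3.2(b), we can choose $r_0\le r$ so that either $x^0=x^*$, or the initial triple is $r$-local and $C\ell_0\le r$. Suppose that the triples up to iteration $k$ are $r$-local. Then $w_k\in I_0$, and $E^k\cup\{w_k\}$ contains $B$ and lies in $B\cup[-r,r]$. By Lemma 3.1(a), the next triple exists and $\|x^{k+1}-x^*\|\le C|w_k|\le r$. Hence all triples are $r$-local until $x^*$ is reached. Convergence follows from (3.2) and (3.7).

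(b) For large $k$, the properties of $W$ give $w_k\in B\cup W$. Only finitely many indices outside $B\cup W$ are therefore ever used. They are inactive at $x^*$, and hence at $x^k$ for large $k$. The zeros of $y(x^k,\cdot)$ in $W$ tend to $0$. Thus all late triples are $r$-local.

By (3.7), $\sum_k\ell_k<\infty$. The product of the factors $1+O(\ell_k)$ is then bounded, so $\ell_k=O(2^{-k})$. The assertions follow from (3.1) and (3.2). ∎

We can now prove the main result.

**Theorem 3.2** *Suppose that Assumption A holds and $\eta\notin\mathcal E$. Define $p$ and $\rho$ by (1.2). Every infinite run converging to $x^*$ satisfies exactly one of the following.*

(i) *$|F^k|=2$ for all large $k$, and $g_{k+1}/g_k\to1/4$.*

(ii) *There is $k_0$ such that, for $k\ge k_0$, we have $|F^k|=1$ if $p$ divides $k-k_0$, and $|F^k|=2$ otherwise. Moreover,*

$$
\ell_{k+p}=\rho^p\ell_k+O(\ell_k^2).\tag{3.8}
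$$

*Case (i) is impossible if $\kappa<1/2$. In case (ii), the positive multipliers $\nu_k(t)$ are bounded away from zero, and*

$$
\lim_{k\to\infty}g_k^{1/k}=\rho^2,\qquad \limsup_{k\to\infty}\|x^k-x^*\|^{1/k}=\rho.
$$

*In that case, as $\gamma\to0$,*

$$
\begin{aligned}
\bar k(\gamma)&=\frac{\log(1/\gamma)}{2\log(1/\rho)}+O(1)&&\text{if }\rho>0,\\
\bar k(\gamma)&\le p\log_2\log(1/\gamma)+O(1)&&\text{if }\rho=0.
\end{aligned}
$$

**Proof.** As shown above, Lemmas 3.2 and 3.3 apply for all large $k$. If $|F^k|=2$ for all large $k$, then Lemma 3.3(a) and (3.1) give (i). In this case $u_k\ge\eta-o(1)$ and $1-2u_k\ge\eta-o(1)$. Hence $\eta\le1/3$, that is, $\kappa\ge1/2$.

Otherwise, there is an iteration $k$ with $|F^k|=1$ and $\ell_k$ as small as we wish. Then $u_k=\eta+O(\ell_k)$. We claim that

$$
|F^{k+j}|=2,\quad u_{k+j}=\langle2^j\eta\rangle+O(\ell_k),\quad \ell_{k+j}=2^{-j}\ell_k+O(\ell_k^2)\qquad(1\le j<p).\tag{3.9}
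$$

Inductively, $\langle2u_{k+j-1}\rangle=\langle2^j\eta\rangle+O(\ell_k)$. By Proposition 2.1(a), this exceeds $\eta$ by a fixed positive amount. Case (b) of Lemma 3.3 is therefore excluded, and case (a) gives (3.9).

At $j=p$, the same quantity is below $\eta$ by a fixed positive amount, so case (a) is excluded. Thus $|F^{k+p}|=1$ and

$$
\ell_{k+p}=\frac{\langle2^p\eta\rangle}{2\eta}\,2^{1-p}\ell_k+O(\ell_k^2)=\rho^p\ell_k+O(\ell_k^2).
$$

The smallness required of $\ell_k$ and the constants here depend only on the data. The argument therefore repeats from $k+p$. Combined with (3.9), it gives (3.8) at every phase of the cycle. This proves (ii).

The multipliers on $B$ and the total multiplier on $F^k$ have positive limits, by the proof of Lemma 3.2. At phase $j\in\{1,\dots,p-1\}$, (3.5) and (3.9) give

$$
(1-2\eta)\min\{\sigma,1-\sigma\}\to\langle2^j\eta\rangle-\eta>0.
$$

Hence all positive multipliers are bounded away from zero.

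Suppose that $\rho>0$. By (3.8) and $\sum_k\ell_k<\infty$, the ratio $\ell_k/\rho^k$ stays between positive constants. So does $g_k/\rho^{2k}$, by (3.1). This gives the assertions about $g_k$ and $\bar k(\gamma)$. Also, $\rho>0$ implies $\kappa>0$, and so $d^\circ\ne0$. Equation (3.2) gives $\|x^k-x^*\|=O(\ell_k)$, and it gives $\|x^k-x^*\|=\eta\|d^\circ\|\ell_k+O(\ell_k^2)$ whenever $|F^k|=1$. The upper limit is therefore $\rho$.

If $\rho=0$, then $\ell_{k+p}\le C'\ell_k^2$ for some $C'$. Starting from an index $k_1$ with $C'\ell_{k_1}\le1/2$, we get $C'\ell_{k_1+jp}\le2^{-2^j}$. The remaining assertions follow from (3.1), (3.2) and (3.7). ∎

In case (ii), the lower bound on the multipliers that is assumed in [5, Assumption B(b)] thus holds with a constant independent of $\gamma$. Our last theorem shows that case (i) is exceptional among local starts.

**Theorem 3.3** *Suppose that Assumption A holds and $\eta\notin\mathcal E$. Let $r_0$ be sufficiently small, and let $m_0\ge1$. For almost every $(\tau_1,\dots,\tau_{m_0})\in(-r_0,r_0)^{m_0}$, every run from the corresponding $r_0$-start stops at $x^*$ or satisfies case (ii) of Theorem 3.2. If $m_0=1$, this holds for every $\tau_1$.*

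**Proof.** By Theorem 3.2, we may assume $\kappa>0$. For small $r_0$, all lengths $\ell_k$ are small, so a single iteration with $|F^k|=1$ starts the cycle. This settles $m_0=1$. It remains to consider infinite runs with $|F^k|=2$ for every $k\ge0$. In Part 1, we describe these runs by a smooth subdivision rule. In Part 2, we show that their initial intervals form a null set.

(Part 1) For a function $f$, let $f[\alpha,\beta]:=\int_0^1f'(\alpha+s(\beta-\alpha))\,ds$. Consider the system

$$
\begin{gathered}
c=Na(\alpha)+N'a[\alpha,\beta]+\sum_{s\in B}\nu(s)a(s)+\sum_{i\in U_{\rm b}}\theta_iJx_i+\sum_{i\in U_0}z_i,\\
y(x,\alpha)=0,\qquad a[\alpha,\beta]^\top x=b[\alpha,\beta],\qquad y(x,s)=0\ \ (s\in B),\\
x_i^\top Jx_i=0\ \ (i\in U_{\rm b}),\qquad x_i=0\ \ (i\in U_0).
\end{gathered}
$$

It is a square $C^2$ system in $(x,N,N',\nu|_B,(\theta_i)_{i\in U_{\rm b}},(z_i)_{i\in U_0})$, with parameters $(\alpha,\beta)$. At $\alpha=\beta=0$, it is solved by the data of Assumption A with $N'=0$.

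A vector in the kernel of the Jacobian at this point satisfies

$$
d\in D,\qquad a'(0)^\top d=0,\qquad G\zeta+\lambda a'(0)+\sum_{i\in U_{\rm b}}\theta_i^*Jd_i=0.
$$

Here $d$ and $\lambda$ are the variations of $x$ and $N'$, and $\zeta$ collects the other variations as in (3.4). Multiplication by $d$ gives $Q(d)=0$, so $d=0$. Since $\kappa>0$, the vector $a'(0)$ is outside the range of $G$. Hence $\lambda=0$ and $\zeta=0$. The implicit function theorem gives a locally unique $C^2$ solution, whose $x$-part we denote by $x(\alpha,\beta)$.

An $r$-local triple with $F=\{\alpha,\beta\}$ solves this system with $N=\nu(\alpha)+\nu(\beta)$ and $N'=\nu(\beta)(\beta-\alpha)$. For small $r$, its primal part is therefore $x(\alpha,\beta)$.

Let $M(\alpha,\beta)$ be the zero of $y_t(x(\alpha,\beta),\cdot)$ in $W$. This function is also $C^2$. Since $y(x(\alpha,\beta),\cdot)$ vanishes at $\alpha$ and $\beta$, the point $M$ lies strictly between them when they differ. The Taylor argument for (3.1) gives $M=(\alpha+\beta)/2+O((\beta-\alpha)^2)$. Thus $\nabla M=(1/2,1/2)$ on the diagonal, and

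$$
\nabla M(\alpha,\beta)=(1/2,1/2)+O(|\beta-\alpha|).\tag{3.10}
$$

(Part 2) Take $-r_0<\alpha<0<\beta<r_0$, and let $L=\beta-\alpha$. Split $(\alpha,\beta)$ at $M(\alpha,\beta)$, split both parts by the same rule, and continue. For small $r_0$, this subdivision has two properties:

- every interval of level $k$ has length between $2^{-k-1}L$ and $2^{1-k}L$;
- every endpoint, as a function of $(\alpha,\beta)$, has derivative in $[1/2,2]$ along the vector $(1,1)$.

Indeed, each split multiplies lengths by at most $3/4$. By the expansion of $M$ and (3.10), level $k$ changes the bounds for the normalized lengths and for the derivatives by factors $1+O((3/4)^kr_0)$. The products of these factors lie in $[1/2,2]$.

Let $S$ be the set of pairs $(\alpha,\beta)$ such that, for all $k$, every endpoint $e$ of level $k$ satisfies $|e|\ge\eta\,2^{-k-2}L$. This set is relatively closed. If a run has $|F^k|=2$ for all $k$, then Lemma 3.3(a) shows that $I_k$ is the interval of level $k$ in the subdivision of $I_0$ that contains $0$. Since $u_k\ge\eta/2$, the endpoints of $I_0$ form a pair in $S$. These endpoints are two of the $\tau_j$, so it suffices to prove that $S$ is null.

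Fix a line $s\mapsto(\alpha+s,\beta+s)$ and a point $s_0$ of $S$ on it. For every $k$, some endpoint $e$ of level $k$ satisfies $|e(s_0)|\le2^{-k}L$. For large $k$, this endpoint vanishes at some $s_1$ with $|s_1-s_0|\le2^{1-k}L$. All $s$ with $|s-s_1|<\eta\,2^{-k-3}L$ then lie outside $S$. Hence $s_0$ is not a density point of $S$ on this line. By the Lebesgue density theorem and Fubini's theorem, $S$ is null. ∎

**Remark** From an $r_0$-start with $r_0$ small, deletion costs nothing. By (3.7), the iterate produced with full deletion satisfies every constraint generated earlier. By Lemma 3.2(a), as long as it differs from $x^*$, it is also the unique solution of the subproblem that retains all those constraints.

## 4 Examples

Table 1 lists several components from Proposition 2.1 in terms of $\kappa$. The first four begin the period-doubling cascade, which accumulates at $\kappa_\infty=1/(2\eta_\infty)-1=1.8556\ldots$. On each component, $\rho$ takes every value in $[0,1/2)$. Every period $p$ occurs: $\kappa=2^{p-1}-1$ gives $\eta=2^{-p}$, period $p$, and $\rho=0$.

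Table 1: Periods and exact rates

| Range of $\kappa$ | $p$ | $\rho^p$ | $\rho=0$ at |
|---|---|---|---|
| $[0,\,1/2)$ | 1 | $\kappa$ | $0$ |
| $(1/2,\,3/2)$ | 2 | $\lvert1-\kappa\rvert/2$ | $1$ |
| $(3/2,\,11/6)$ | 4 | $\lvert5-3\kappa\rvert/8$ | $5/3$ |
| $(11/6,\,167/90)$ | 8 | $\lvert83-45\kappa\rvert/128$ | $83/45$ |
| $(21/10,\,23/10)$ | 5 | $\lvert11-5\kappa\rvert/16$ | $11/5$ |
| $(5/2,\,7/2)$ | 3 | $\lvert3-\kappa\rvert/4$ | $3$ |

The first example shows that every $\kappa>0$ occurs with a single three-dimensional SOC. For $R>0$, consider

$$
\begin{aligned}
&\text{Minimize}\quad x_1\\
&\text{subject to}\quad (x_1,x_2,x_3)\in\mathcal K^3,\quad x_2\cos t+x_3\sin t\ge(1+R)\cos t-R\ \ (\forall t\in[-1,1]).
\end{aligned}
$$

Locally, this is the projection of the origin onto a disc of radius $R$ at distance one. We have $x^*=(1,1,0)^\top$, $y(x^*,t)=R(1-\cos t)$, $B=\emptyset$, $\nu^*(0)=1$ and $z^*=(1,-1,0)^\top$. The space $D$ is the third coordinate axis, and $Q(d)=d_3^2$. Thus Assumption A holds and $\kappa=1/R$. From any single index near $0$, a run that does not stop has rate $1/R$ if $R>2$. It is two-step quadratic in $\ell_k$ if $R=1$, and three-step quadratic if $R=1/3$.

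The second example is test problem (4.3) of [5]. With $v(t)=(1,t,\dots,t^6)^\top$ and $f(t)=\sin(5\pi t/6)$, it minimizes $h$ subject to $(h,x)\in\mathcal K^8$ and $h\ge|v(t)^\top x-f(t)|$ on $[0,1]$. The single active index reported there is $t^*\approx0.540$. With all functions evaluated at $t^*$, the KKT conditions and (2.4) give

$$
h^*=\frac{f}{1+\|v\|},\qquad q=h^*\frac{v^\top v''}{\|v\|}-f'',\qquad
\kappa=\frac{h^*}{q\|v\|}\left(\|v'\|^2-\frac{(v^\top v')^2}{\|v\|^2}\right).
$$

Using the reported value of $t^*$, we find $h^*\approx0.451$, $q\approx7.38$ and $\kappa\approx0.143$. Hence $p=1$, and the predicted asymptotic reduction of the violation is by a factor of about $49$ per iteration. This is consistent with the two to four iterations observed in [5]. The comparison is only illustrative, since $t^*$ is taken from a numerical computation and our theorems are asymptotic.

## 5 Concluding Remarks

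Under Assumption A and the most-violated-index rule, we have reduced the local behavior of the explicit exchange algorithm to a truncated tent map. The rate is never worse than that of bisection. For almost every curvature ratio and almost every local start, the run stops at the solution or has the strictly better rate (1.2).

Several questions remain. For $\eta\in\mathcal E$, we proved only the upper bound $1/2$. Theorem 3.3 concerns local starts, while for other convergent runs we have only the alternative of Theorem 3.2. With several interior active indices, or with a multidimensional index set, the ratio $\kappa$ becomes a matrix, and we do not know whether the rate still has a closed form.
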